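# How Unbalanced Can Flat Minima Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a large step size can only settle at flat minima, and flat minima are believed to be nearly balanced. Mulayoff and Michaeli (2020) proved this for depth-$m$ linear networks with a quadratic loss and white data: at a flattest minimum, no intermediate gain exceeds its balanced value by more than a factor $\sqrt m$. We determine how far this law extends. For every smooth loss whose curvature at its unique minimizer has condition number $\kappa$, we show that the factor is at most $(1+o(1))\sqrt{\kappa m}$ as $m\to\infty$, uniformly over dimensions and targets. This is optimal, including the constant. For every $\kappa>1$ there are fixed problems, with three inputs and two outputs, in which *every* flattest minimum comes arbitrarily close to the bound. Growth of order $\sqrt m$ can also be forced by the cross-entropy loss. When a single eigenvalue of the curvature vanishes, the forced factor can become exponential in $m$. Finally, erasing labels from a white dataset can make all minima within any prescribed factor of the least sharpness exponentially unbalanced.

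## 1. Introduction

A minimum is linearly stable for gradient descent (GD) with step size $\eta$ only if its sharpness, the top eigenvalue of its Hessian, is at most $2/\eta$ (Wu et al., 2018). Large steps therefore select among the many networks that implement the same function. A recurring finding is that they select balanced networks, in which amplification is shared evenly among the layers (Wang et al., 2022; Ghosh et al., 2025).

The basic quantitative statement for deep networks is due to Mulayoff and Michaeli (2020). Suppose that a linear network of depth $m$ has end-to-end norm $\sigma$. If it is balanced, its first $k$ layers amplify any signal by at most $\sigma^{k/m}$. If it is a flattest minimum of a quadratic loss with white data, they amplify any signal by at most $\sqrt m\,\sigma^{k/m}$. In that setting a balanced network is always among the flattest, so imbalance is at worst permitted. This leaves two questions. Does such a bound hold for other losses, such as cross-entropy? And can flatness ever *require* an imbalance that grows with depth?

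We answer both. We first show that $\sqrt m$ is the correct order in the original setting. We then prove the bound $(1+o(1))\sqrt{\kappa m}$ for all losses with nondegenerate curvature, and construct problems that force all flattest minima up to this bound. Next, we show that degenerate curvature can force exponential gains, even on minima that are only approximately flattest. Lastly, we show that the bound fails exponentially for ReLU networks, even with white data and linear labels.

## 2. Problem Setting and Motivation

Let $m\ge2$ and $w=(W_1,\dots,W_m)$, with $W_k\in\mathbb R^{d_k\times d_{k-1}}$, $d_0=d_x$ and $d_m=d_y$. Write $W_{k:j}=W_k\cdots W_j$, an empty product being $I$. The training loss is
$$\ell(w)=\mathcal L(W_{m:1}),$$
where $\mathcal L$ is twice continuously differentiable and attains its minimum, but not at $0$. Throughout, the hidden widths are at least $\min\{d_x,d_y\}$, so the network can implement every matrix. We denote the global minima by $\Omega$, and those of least sharpness, the *flattest* minima, by $\Omega_0$. Unmarked matrix norms are spectral.

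With $\sigma=\|W_{m:1}\|$, we measure imbalance by the *excess gain*
$$\Gamma(w)=\max_{1\le k<m}\ \max\left\{\frac{\|W_{k:1}\|}{\sigma^{k/m}},\ \frac{\|W_{m:k+1}\|}{\sigma^{1-k/m}}\right\}.$$
Every nonzero matrix has a factorization with $\Gamma=1$. Theorem 2 of Mulayoff and Michaeli (2020) gives $\Gamma\le\sqrt m$ on $\Omega_0$ when $\mathcal L(X)=\|X-T\|_F^2+\text{const}$.

To express the sharpness, define
$$P_k=W_{k:1}^\top W_{k:1},\qquad Q_k=W_{m:k+1}W_{m:k+1}^\top,\qquad K=\sum_{k=1}^mP_{k-1}\otimes Q_k .$$
Then $K=JJ^\top$, where $J$ is the Jacobian of $w\mapsto W_{m:1}$. We identify matrices with their vectorizations, so the quadratic form of $K$ is
$$K[B]=\sum_{k=1}^m\big\|W_{m:k+1}^\top B\,W_{k-1:1}^\top\big\|_F^2. \tag{1}$$
At a global minimum $\nabla\mathcal L$ vanishes. The Hessian of $\ell$ is therefore $2J^\top MJ$, where $M=\frac12\nabla^2\mathcal L(W_{m:1})$ is the *curvature* of the loss. The sharpness equals $2\Lambda(w)$, with
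$$\Lambda(w)=\lambda_{\max}\big(M^{1/2}KM^{1/2}\big).$$

A quadratic loss with input second moment $\Sigma$ has $M=\Sigma\otimes I$. With cross-entropy, missing labels or linear measurements, $M$ generally has no such product form.

One might hope to treat a well-conditioned $M$ as a perturbation of $I$, since a flattest minimum for $M$ is then nearly flattest for $I$. This gives no useful bound. Take a scalar network of even depth with $M=1$, whose weights are $e^t$ in the first half and $e^{-t}$ in the second. Its sharpness is only $\cosh 2t$ times the least possible, yet $\Gamma=e^{tm/2}$.

## 3. Warm-Up: White Data

Let $p_k(i)$ and $q_k(j)$ be the diagonal entries of $P_k$ and $Q_k$, and let $E_{ji}=e_je_i^\top$. For every network,
$$K_{ji}:=K[E_{ji}]=\sum_{k=1}^mp_{k-1}(i)\,q_k(j),\qquad p_k(i)\,q_k(j)\ge (W_{m:1})_{ji}^2, \tag{2}$$
where the inequality is Cauchy–Schwarz. Since $p_0=q_m=1$, the inequality of arithmetic and geometric means (AM–GM) gives
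$$(W_{m:1})_{ji}=1\quad\Longrightarrow\quad K_{ji}\ge m, \tag{3}$$
with equality only if $p_{k-1}(i)=q_k(j)=1$ for all $1\le k\le m$. We call a network *diagonal* if all its layers are diagonal matrices, possibly rectangular or padded with zeros. Then $K$ is diagonal, with entries $K_{ji}$.

These facts suffice to find the largest gain in the original setting, for each target.

**Proposition 1.** *Let $\mathcal L(X)=\|X-T\|_F^2$ with $\|T\|=1$, and let the hidden widths be at least $d_x\ge2$. Put $\rho=\min_{\|x\|=1}\|Tx\|$ and $h=1+(m-2)(1-\rho^2)$. Then*
$$h\ \le\ \max_{w\in\Omega_0}\ \max_{1\le k<m}\|W_{k:1}\|^2\ \le\ h+\rho^2 .$$

*Proof.* Choose coordinates in which $T$ is diagonal, with nonnegative entries in decreasing order. By (3), $\Lambda\ge m$ on $\Omega$.

Build a diagonal network in which each channel but the last applies its singular value in the first layer and has unit weights afterwards. If $\rho>0$, give the last channel the squared gains $(p_1,\dots,p_m)=(\rho^2,\dots,\rho^2,h,\rho^2)$. If $\rho=0$, give it the weights $\sqrt h,0,\dots,0$. Every $q_k(j)$ is at most $1$, and $\sum_{k=0}^{m-1}p_k(i)\le m$ for every $i$. So $\Lambda=m$ and the network is flattest. This proves the lower bound.

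Now let $w\in\Omega_0$, and take any unit vector $x$ and a unit vector $y$ with $y^\top Tx\ge\rho$. Put $p_j=x^\top P_jx$ and $q_j=y^\top Q_jy$. By the equality case of (3), the bounds $K[e_1x^\top]\le m$ and $K[ye_1^\top]\le m$ read
$$\sum_{j=1}^{m-1}p_j\le m-1,\qquad \sum_{j=1}^{m-1}q_j\le m-1.$$
Also $p_jq_j\ge\rho^2$, so $p_j+\rho^2q_j\ge2\rho^2$. Summing over $j\ne k$ gives $p_k\le m-1-(m-3)\rho^2=h+\rho^2$. ∎

So a gain of order $\sqrt m$ is permitted whenever $\rho<1$. The argument relies on a distinguished path whose gains are pinned by (3). For a general loss we have no such path to start from.

## 4. Main Results

Our upper bound needs one assumption.

**A1.** $\mathcal L$ has a unique minimizer $T$, and the curvature $M$ at $T$ is positive definite, with condition number $\kappa$.

This covers quadratic losses with $\Sigma\succ0$. It also covers multinomial logistic regression with a reference class, provided that the inputs span $\mathbb R^{d_x}$ and a minimizer exists.

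**Theorem 1 (Gain bound).** *Assume A1. Then $\Omega_0$ is nonempty, and every $w\in\Omega_0$ satisfies*
$$\Gamma(w)^2\ \le\ \kappa m\cdot\min\left\{2\kappa,\ \exp\!\left(\frac{100\log^2(2\kappa^2m)}{\sqrt m}\right)\right\}.$$
*In particular, $\Gamma(w)\le(1+o(1))\sqrt{\kappa m}$ when $m\to\infty$ and $\log\kappa=o(m^{1/4})$.*

The bound does not involve the dimensions, the widths or the singular values of $T$. We next show that it cannot be improved, even by choosing the most balanced flattest minimum.

Take $d_x=3$, $d_y=2$, and parameters $0<s\le\frac12$, $0<c<1$ and $0\le\delta\le1$. Define
$$T=\begin{pmatrix}1&0&0\\0&s&0\end{pmatrix},\qquad \Delta=X-T, \tag{4}$$
$$\mathcal L_\delta(X)=\Delta_{11}^2+\delta\Delta_{12}^2+\Delta_{13}^2+\Delta_{21}^2+\Delta_{22}^2+\Delta_{23}^2+2c\,\Delta_{11}\Delta_{23}.$$
This convex quadratic does not depend on $m$. It differs from the white loss by one weight and one cross term.

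**Theorem 2 (Forced gain).** *For the loss $\mathcal L_\delta$ and every $m\ge2$, the set $\Omega_0$ is nonempty, and every $w\in\Omega_0$ satisfies the following.*

1. *If $\delta>0$, then $\Gamma(w)\ge\|W_1\|\ge\min\big\{s^{2-m},\ (1-s^2)\sqrt{(m-1)/\delta}\big\}$.*
2. *If $\delta=0$, then $\|W_1\|\ge s^{2-m}$ and $\Gamma(w)\ge s^{3-m}/\sqrt2$.*

The proof is in App. IV. The cross term adds a small penalty to the sharpness, which shrinks as the first layer amplifies the second channel more. A flattest minimum must increase this amplification until another direction becomes equally sharp. When $\delta=0$, this happens only at an exponential gain.

The eigenvalues of $M$ are $1\pm c$, $1$ and $\delta$. Given $\kappa>1$, take $c$ and $s$ small and put $\delta=(1+c)/\kappa$. The two theorems then match.

**Corollary 1 (Optimality).** *For every $\kappa>1$ and $\epsilon>0$ there is a quadratic loss on $2\times3$ matrices, with condition number $\kappa$, such that for all large $m$ and all $w\in\Omega_0$,*
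$$(1-\epsilon)\sqrt{\kappa m}\ \le\ \Gamma(w)\ \le\ (1+\epsilon)\sqrt{\kappa m}.$$

At $\kappa=1$ some flattest minimum has $\Gamma=1$. Thus an arbitrarily small perturbation of the white loss turns the $\sqrt m$ gain from a possibility into a necessity. The same effect occurs in classification (see App. V).

**Theorem 3 (Cross-entropy).** *There is a fixed weighted dataset, with four distinct inputs in $\mathbb R^3$ and three classes, whose multinomial logistic loss satisfies A1 and has $\Gamma(w)=\Theta(\sqrt m)$ for all $w\in\Omega_0$.*

Theorems 2 and 3 concern exactly flattest minima. Our last result applies to all minima that are stable over a wide range of step sizes. Its dimension grows linearly with the depth.

Let $m\ge4$ and $n=\lfloor m/4\rfloor$. Index the input and output coordinates by $0,\dots,2n$, and let $b\ge1$ be an integer. Present each basis vector $e_i$ exactly $b^2$ times, with label $e_i$. Up to scale, these are white data with the identity target. Now keep coordinate $i$ of the label in one copy, keep coordinate $i+1$ (if it exists) in all copies, and erase the rest. The squared error on the remaining labels is proportional to
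$$\mathcal L(X)=\sum_{i=0}^{2n}(X_{ii}-1)^2+b^2\sum_{i=0}^{2n-1}X_{i+1,i}^2. \tag{5}$$

**Theorem 4 (Nearly flattest minima).** *The loss (5) has flattest minima; let $\lambda^*$ be their sharpness. Let $C\ge2$ be an integer. Every global minimum of sharpness at most $C\lambda^*$ satisfies*
$$\|W_{n:1}\|\ \ge\ \Big(\frac{b}{14C}\Big)^{n/2}.$$
*Moreover, there is a $b$, depending only on $C$, for which all these minima satisfy $\Gamma(w)\ge C^m$.*

The proof is in App. VI. For this $b$ and every step size in $[2/(C\lambda^*),\,2/\lambda^*]$, linearly stable global minima exist, and all of them are exponentially unbalanced. This holds although the network with all layers equal to $I$ fits the data perfectly.

## 5. Proof of Theorem 1

We regard a network as a chain of pairs $(P_k,Q_k)$ and attach a cost to each link. A very large gain on one side of a layer requires a very small gain on the other. We show that a segment with a very small gain could be stretched into a full network that is flatter than the flattest. The three lemmas used here are proved in Apps. I–III.

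Rescaling $M$, or rescaling $T$ together with all the layers, affects neither flattest minima nor $\Gamma$. We therefore assume that $\|T\|=1$ and $I\preceq M\preceq\kappa I$.

Call a pair $(P,Q)$ *admissible* if
$$\begin{pmatrix}P&T^\top\\T&Q\end{pmatrix}\succeq0 .$$
The pairs $(P_k,Q_k)$ of a global minimum are admissible, since the block matrix is then a Gram matrix. Let $r=\operatorname{rank}T$, and let the columns of $U$ be an orthonormal basis of the range of $T$. For an $r\times r$ matrix $G\succ0$, put
$$P(G)=T^\top UGU^\top T,\qquad Q(G)=UG^{-1}U^\top .$$

**Lemma 1 (Reduction and duality).**

1. *Every admissible pair satisfies $P\succeq P(G)$ and $Q\succeq Q(G)$ for some $G\succ0$. Conversely, for any $G_1,\dots,G_{m-1}\succ0$, some global minimum has the pairs $(P(G_k),Q(G_k))$.*
2. *The minimum of $\Lambda$ on $\Omega$ is attained, and equals $m\mu$ with $1\le\mu\le\kappa$.*
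3. *There is a linear functional $\varphi$, nonnegative on positive semidefinite matrices and with $\varphi(M^{-1})=1$, with the following property. Put $f(P,Q)=\varphi(P\otimes Q)$. For any admissible pairs $(P'_j,Q'_j)$, $1\le j<m$, and with $P'_0=I$ and $Q'_m=I$,*
$$\prod_{j=1}^mf(P'_{j-1},Q'_j)\ \ge\ \mu^m. \tag{6}$$

Since $I\preceq\kappa M^{-1}$, the cost obeys $f(P,Q)\le\kappa\|P\|\|Q\|$.

**Lemma 2 (Averaging a cycle).** *For any $G_1,\dots,G_k\succ0$ there is $\bar G\succ0$ such that, for all $\varepsilon>0$,*
$$\varepsilon^{-1}G_k\otimes G_1^{-1}+\sum_{j=2}^kG_{j-1}\otimes G_j^{-1}\ \succeq\ k\,\varepsilon^{-1/k}\,\bar G\otimes\bar G^{-1}.$$

**Lemma 3 (Lengthening a chain).** *Let $m\ge100$, $R=2\kappa^2m$, and $m/2\le n\le m-1$. Let $(P'_j,Q'_j)_{j=1}^n$ and $(\bar P,\bar Q)$ be admissible pairs whose matrices have norm at most $R$, and put $P'_0=I$. Suppose that $f(P'_{j-1},Q'_j)\le\mu$ for $1\le j\le n$, and that $f(\bar P,\bar Q)\le\mu$. Then*
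$$\|P'_n\|\ \ge\ \frac\mu\kappa\exp\!\left(-\frac{100\log^2R}{\sqrt m}\right).$$

Let $w\in\Omega_0$. By Lemma 1, each of its pairs dominates a pair $(\hat P_j,\hat Q_j)=(P(G_j),Q(G_j))$. With $\hat P_0=I$ and $\hat Q_m=I$,
$$\sum_{j=1}^m\hat P_{j-1}\otimes\hat Q_j\ \preceq\ K\ \preceq\ m\mu M^{-1}\ \preceq\ m\mu I. \tag{7}$$
The $m$ costs $f(\hat P_{j-1},\hat Q_j)$ thus have sum at most $m\mu$. By (6) their product is at least $\mu^m$, so all of them equal $\mu$. Inequality (7) also gives
$$\|Q_{k+1}\|\le\frac{m\mu}{\|\hat P_k\|},\qquad 0\le k\le m-2. \tag{8}$$
For $k=0$ this is at most $\kappa m$. It remains to bound $\varepsilon:=\|\hat P_k\|>0$ from below for $1\le k\le m-2$.

**A first bound.** Since $I\succeq\hat P_k/\varepsilon$, we can close the first $k$ pairs into a cycle. Take $\bar G$ from Lemma 2, and put $(\bar P,\bar Q)=(P(\bar G),Q(\bar G))$. Congruence by $T^\top U\otimes U$ turns that lemma into
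$$\sum_{j=1}^k\hat P_{j-1}\otimes\hat Q_j\ \succeq\ k\,\varepsilon^{-1/k}\,\bar P\otimes\bar Q .$$
Applying $\varphi$, and separately taking norms and using (7), we obtain
$$f(\bar P,\bar Q)\le\varepsilon^{1/k}\mu,\qquad \|\bar P\|\|\bar Q\|\le\varepsilon^{1/k}\,\frac{m\mu}{k}. \tag{9}$$
Now use (6) with $(\bar P,\bar Q)$ in all $m-1$ positions:
$$\mu^m\ \le\ f(I,\bar Q)\,f(\bar P,\bar Q)^{m-2}f(\bar P,I)\ \le\ \kappa^2\,\frac mk\,\mu^{m-1}\varepsilon^{(m-1)/k}.$$
Hence
$$\varepsilon\ \ge\ \Big(\frac{\mu}{\kappa^2}\cdot\frac km\Big)^{k/(m-1)}\ \ge\ \frac{\mu}{2\kappa^2}.$$
The last step uses $\mu\le\kappa^2$ and $(k/m)^{k/(m-1)}\ge e^{-3/(2e)}>\frac12$, which follows from $x^x\ge e^{-1/e}$ and $m\ge3$.

By (8), $\|Q_j\|\le2\kappa^2m=R$ for all $1\le j<m$. Transposing the network and the argument of the loss preserves $\kappa$ and exchanges the roles of $P$ and $Q$. So $\|P_j\|\le R$ too, and $\Gamma^2\le2\kappa^2m$.

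**The sharp bound.** For $m<100$ the exponential in the theorem exceeds $2\kappa$, so assume $m\ge100$. If $\varepsilon\ge1$, then (8) gives $\|Q_{k+1}\|\le\kappa m$. Suppose that $\varepsilon<1$.

Repeat the first $k$ pairs $\lfloor(m-1)/k\rfloor$ times. This produces a chain of length $n\in[m/2,\,m-1]$ that ends with $\hat P_k$. All its links cost at most $\mu$, including the junctions, where $f(\hat P_k,\hat Q_1)\le\varepsilon f(I,\hat Q_1)\le\mu$. By the first bound, all its matrices have norm at most $R$.

By (9), $f(\bar P,\bar Q)\le\mu$ and $\|\bar P\|\|\bar Q\|\le\kappa m$. Replacing $(\bar P,\bar Q)$ by $(t\bar P,\bar Q/t)$ for a suitable $t>0$ makes both norms at most $R$. Lemma 3 and (8) now give
$$\|Q_{k+1}\|\le\kappa m\exp\!\big(100\log^2R/\sqrt m\big).$$
Transposition gives the same bound for the $P_j$. ∎

## 6. An Example with Nonlinear Networks

Mulayoff and Michaeli (2020) observed moderate gains in flat ReLU networks trained by SGD. We show that flatness alone does not guarantee this, even under their assumptions on the data.

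Consider bias-free networks $g(x)=W_m\,\mathrm{ReLU}(W_{m-1}\cdots\mathrm{ReLU}(W_1x))$. Take the white inputs $\sqrt2e_1,\sqrt2e_2\in\mathbb R^2$, with labels given by $T=\operatorname{diag}(1,\frac12)$. The mean squared error is $\sum_i\|g(e_i)-Te_i\|^2$. Call a global minimum *regular* if no hidden pre-activation vanishes on the data, which ensures that the Hessian exists.

**Proposition 2.** *Every regular global minimum has sharpness at least $2m$. There is one of width two and sharpness exactly $2m$ whose first hidden representation of $e_2$ has norm $2^{m-2}$, although $\|g(x)\|\le2\|x\|$ for all $x$.*

*Proof.* Take
$$W_1=\begin{pmatrix}1&-1\\-1&2^{m-2}\end{pmatrix},\qquad W_k=\begin{pmatrix}1&-1\\-1&\frac12\end{pmatrix}\ \ (1<k<m),\qquad W_m=\begin{pmatrix}1&0\\0&\frac12\end{pmatrix}.$$
The input $e_i$ activates only unit $i$ of each hidden layer, the other unit has a negative pre-activation, and the loss is zero.

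At any regular global minimum, the Hessian is $2\sum_{i,j}\nabla g_j(e_i)\nabla g_j(e_i)^\top$. For this network the four gradients have disjoint supports, and squared norms $m$, $1$, $1$ and $m-1+4^{1-m}$. So the sharpness is $2m$. The negative off-diagonal weights give $0\le g_1(x)\le|x_1|+|x_2|$ and $0\le g_2(x)\le\frac12(|x_1|+|x_2|)$, whence $\|g(x)\|\le2\|x\|$.

For the lower bound, let $h_k$ be the $k$th representation of $e_1$, and let $y_k$ be the gradient of $g_1(e_1)$ with respect to the $k$th pre-activation. Homogeneity gives $\langle h_k,y_k\rangle=1$ for $1\le k<m$. As in (3),
$$\|\nabla g_1(e_1)\|^2=\sum_{k=1}^m\|h_{k-1}\|^2\|y_k\|^2\ge m.\qquad∎$$

## 7. Related Work

**Gains at flattest minima.** The bound $\Gamma\le\sqrt m$, the form (1), and the use of AM–GM along the layers are due to Mulayoff and Michaeli (2020). For white data and two layers, the flattest minima are exactly those with $\Gamma=1$ (Josz, 2025; Kamber and Parhi, 2025). Kamber and Parhi also give a three-layer flattest minimum with $\Gamma=11/10$. MacDonald and Vidal (2026) describe the flattest minima of deep matrix factorization as a fibre bundle.

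**Beyond white data.** Marion and Chizat (2024) bounded the least sharpness for one output. The closest recent work is by Fang, Calhoun and Bi (2026). They compute the least sharpness for every curvature $\Sigma\otimes I$, proving a conjecture of Mulayoff and Michaeli. They show that a critical input has equal gains in all layers, and describe all flattest minima for two layers or one output. They also show that balanced minima need not be flattest. For a fixed problem, however, their explicit flattest minimum has $\Gamma$ bounded in $m$. To our knowledge, neither a depth-$m$ gain bound for general curvature nor a forced gain that grows with depth was known.

**Balancedness.** Gradient flow conserves the imbalance between adjacent layers (Arora et al., 2018; Du et al., 2018). Wang et al. (2022) prove a balancing effect of large steps in two-layer factorization, and observe it in matrix sensing and completion. Ding et al. (2024) prove near-balancedness of two-layer minimizers of a scaled Hessian trace. Theorems 2 and 4 show that in deep sensing and weighted completion, stability can force the opposite behavior.

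**Techniques.** The convexity in Lemma 1 is an instance of geodesic convexity on positive definite matrices (Kempf and Ness, 1979; Wiesel, 2012). Lemma 2 uses the mean of Karcher (1977). Comparing an optimal chain with a stationary one is familiar from turnpike theory. Averaging over the location of a transition, as in Lemma 3, resembles De Giorgi's slicing argument.

## 8. Conclusion

For losses with nondegenerate curvature, the excess gain of deep flattest minima is asymptotically at most $\sqrt{\kappa m}$, and flatness can force essentially all of it. With degenerate curvature, flatness can force exponential gains, and with ReLU activations it can permit them. These results describe which minima are stable, rather than which ones GD reaches from a given initialization. When $\log\kappa$ is much larger than $m^{1/4}$, our upper bounds no longer match the examples, and we leave the dependence on $\kappa$ in that range open.

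## References

- Arora, S., Cohen, N., and Hazan, E. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- Bhatia, R. *Positive Definite Matrices*. Princeton University Press, 2007.
- Ding, L., Drusvyatskiy, D., Fazel, M., and Harchaoui, Z. Flat minima generalize for low-rank matrix recovery. *Information and Inference*, 2024. arXiv:2203.03756.
- Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
- Fang, Y., Calhoun, V. D., and Bi, Y. Minimal sharpness of linear networks. arXiv:2612.07630, 2026.
- Ghosh, A., Kwon, S. M., Wang, R., Ravishankar, S., and Qu, Q. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531, 2025.
- Josz, C. On the geometry of flat minima. arXiv:2509.11386, 2025.
- Kamber, A. and Parhi, R. Sharpness of minima in deep matrix factorization. arXiv:2509.25783, 2025.
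- Karcher, H. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 30, 1977.
- Kempf, G. and Ness, L. The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Math. 732, 1979.
- Kubo, F. and Ando, T. Means of positive linear operators. *Math. Ann.*, 246, 1980.
- MacDonald, L. E. and Vidal, R. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
- Marion, P. and Chizat, L. Deep linear networks for regression are implicitly regularized towards flat minima. NeurIPS, 2024.
- Mulayoff, R. and Michaeli, T. Unique properties of flat minima in deep networks. ICML, 2020. arXiv:2002.04710.
- Wang, Y., Chen, M., Zhao, T., and Tao, M. Large learning rate tames homogeneity: Convergence and balancing effect. ICLR, 2022.
- Wiesel, A. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.*, 60, 2012.
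- Wu, L., Ma, C., and E, W. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. NeurIPS, 2018.

# Supplementary Material

For $A,B\succ0$ and $t\in[0,1]$, the weighted geometric mean is
$$A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}.$$
We use two standard properties.

**(G1)** Let $e^{\alpha_a}$ be the eigenvalues of $A^{-1/2}BA^{-1/2}$. Diagonalizing this matrix gives vectors $x_a,y_a$, independent of $t$, with
$$A\#_tB=\sum_ae^{t\alpha_a}x_ax_a^\top,\qquad (A\#_tB)^{-1}=A^{-1}\#_tB^{-1}=\sum_ae^{-t\alpha_a}y_ay_a^\top .$$

**(G2)** Let $S$ be a possibly rectangular matrix, and let $A',B'\succ0$. If $S^\top AS\preceq A'$ and $S^\top BS\preceq B'$, then $S^\top(A\#_tB)S\preceq A'\#_tB'$. This combines the transformer inequality with monotonicity (Kubo and Ando, 1980; Bhatia, 2007, Ch. 4).

## I. Proof of Lemma 1

**Part 1.** Write the block matrix as a Gram matrix. This gives $P=Y^\top Y$, $Q=ZZ^\top$ and $ZY=T$. Let $\Pi$ be the orthogonal projector onto the range of $Y$, and put $Z'=Z\Pi$. Let $\Pi'$ be the orthogonal projector onto the row space of $Z'$, and put $Y'=\Pi'Y$. Then
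$$Z'Y'=T,\qquad Y'^\top Y'\preceq P,\qquad Z'Z'^\top\preceq Q.$$
The range of $Z'$ equals that of $T$, so its row space has dimension $r$. In orthonormal coordinates on that space, $Z'=UA^{-1}$ and $Y'=AU^\top T$ for an invertible $A$. Take $G=A^\top A$.

Conversely, take $W_1=G_1^{1/2}U^\top T$, $W_k=G_k^{1/2}G_{k-1}^{-1/2}$ for $1<k<m$, and $W_m=UG_{m-1}^{-1/2}$, padded with zeros. This global minimum has the required pairs. We write $K(\mathbf G)$ for its matrix $K$, where $\mathbf G=(G_1,\dots,G_{m-1})$.

**Part 2.** By part 1 it suffices to minimize over $\mathbf G$. On a sublevel set of $\Lambda$, every summand of $K(\mathbf G)$ is bounded. Since $T^\top U$ and $U$ have full column rank, there is a constant $c_0$ with
$$\|G_1^{-1}\|\le c_0,\qquad \|G_{k-1}\|\|G_k^{-1}\|\le c_0\ \ (1<k<m),\qquad \|G_{m-1}\|\le c_0 .$$
Use $\|G\|\|G^{-1}\|\ge1$. Forward induction bounds every $\|G_k^{-1}\|$, and backward induction bounds every $\|G_k\|$. So the sublevel sets are compact and the minimum is attained.

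The choice $G_k=I$ gives $K\preceq mI$, so $\mu\le\kappa$. Inequality (3), in the singular bases of $T$, gives $\mu\ge1$.

**Part 3.** Let $\mathcal C$ be the set of symmetric matrices that dominate some $K(\mathbf G)$. Given $\mathbf G$ and $\mathbf G'$, put $G_k(t)=G_k\#_tG'_k$. By (G1), $K(\mathbf G(t))$ is a sum of fixed positive semidefinite matrices, each multiplied by an exponential in $t$. Hence
$$K(\mathbf G(t))\preceq(1-t)K(\mathbf G)+tK(\mathbf G'),$$
and $\mathcal C$ is convex.

By the definition of $\mu$, the set $\mathcal C$ is disjoint from the open convex set $\{A:A\prec m\mu M^{-1}\}$. Let $\varphi\ne0$ be a separating functional that takes its larger values on $\mathcal C$. Since $\mathcal C$ is closed under adding positive semidefinite matrices, $\varphi$ is nonnegative on them. It is therefore positive on positive definite matrices, and we may normalize it so that $\varphi(M^{-1})=1$. Then $\varphi\ge m\mu$ on $\mathcal C$.

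By part 1, any admissible pairs satisfy $\sum_jf(P'_{j-1},Q'_j)\ge m\mu$. Replacing $(P'_j,Q'_j)$ by $(t_jP'_j,Q'_j/t_j)$, with $t_j>0$, preserves admissibility. It multiplies the $m$ summands by arbitrary positive numbers whose product is one. The infimum of the sum over these rescalings is $m$ times the geometric mean of the summands. This proves (6). ∎

## II. Proof of Lemma 2

For any $G_1,\dots,G_k\succ0$ there is a matrix $\bar G\succ0$, their Karcher mean, such that the matrices $Z_j=\log(\bar G^{-1/2}G_j\bar G^{-1/2})$ sum to zero (Karcher, 1977; Bhatia, 2007, Ch. 6). Put $Z_0=Z_k$ and $S=\bar G^{1/2}\otimes\bar G^{-1/2}$, and define
$$Y_j=Z_{j-1}\otimes I-I\otimes Z_j-\mathbf 1_{\{j=1\}}(\log\varepsilon)I .$$
The left side of the lemma equals $S\big(\sum_je^{Y_j}\big)S$, and $\sum_jY_j=-(\log\varepsilon)I$. For symmetric $Y$ and real $y$ we have $e^Y\succeq e^y(I+Y-yI)$. Summing this with $y=-(\log\varepsilon)/k$ gives $\sum_je^{Y_j}\succeq k\varepsilon^{-1/k}I$. Finally, $S^2=\bar G\otimes\bar G^{-1}$. ∎

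## III. Proof of Lemma 3

We extend the chain to $m-1$ pairs by inserting copies of $(\bar P,\bar Q)$, and then apply (6). A direct jump to $(\bar P,\bar Q)$ could be expensive. Instead we move there gradually and return gradually, so that the first-order costs cancel on average.

**Regularization.** Add $R^{-3}I$ to $\bar P$ and $\bar Q$, and to $P'_j$ and $Q'_j$ for $1\le j<n$. We keep the same names. The pairs remain admissible, and each cost increases by at most
$$\kappa(2R^{-2}+R^{-6})\le m^{-2}.$$
Since $\mu\ge1$, every cost in the hypothesis is now at most $\mu e^{1/m^2}$. The modified matrices have spectra in $[R^{-3},2R]$. So the exponents in (G1) for their means are at most $D:=5\log R$ in absolute value.

**Interpolation.** For $1\le j<n$, define
$$P'_j(t)=P'_j\#_t\bar P,\qquad Q'_j(t)=Q'_j\#_t\bar Q .$$
When $Q\succ0$, admissibility is equivalent to $T^\top Q^{-1}T\preceq P$. Thus (G1) and (G2) show that $(P'_j(t),Q'_j(t))$ is admissible.

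For $2\le j<n$, let
$$h_j(s,t)=\log\frac{f\big(P'_{j-1}(s),Q'_j(t)\big)}{\mu}.$$
By (G1), $h_j(s,t)=\log\sum_ac_ae^{s\alpha_a+t\beta_a}$, with $c_a\ge0$ not all zero and $|\alpha_a|,|\beta_a|\le D$. The gradient and Hessian of such a function are the mean and covariance of $(\alpha,\beta)$ under a probability distribution. Hence $h_j$ is convex, its first partial derivatives are bounded by $D$, and $|\partial_s\partial_th_j|\le D^2$. Both $h_j(0,0)$ and $h_j(1,1)$ are at most $m^{-2}$, so by convexity
$$h_j(t,t)\le m^{-2}\qquad(0\le t\le1). \tag{10}$$

**A round trip.** Let $N=\lfloor\sqrt m\rfloor$, $\tau_i=i/N$ and $A=n-1-2N$. Since $m\ge100$, we have $A\ge m/4$ and $N\ge\sqrt m/2$. For $1\le i\le N$, define
$$u_j(i)=h_j(\tau_{i-1},\tau_i)-h_j(\tau_{i-1},\tau_{i-1}),\qquad v_j(i)=h_j(\tau_i,\tau_{i-1})-h_j(\tau_i,\tau_i).$$
The derivative bounds give $|v_j(i)|\le D/N$ and $u_j(i)+v_j(i)\le D^2/N^2$.

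Fix a location $a\in\{1,\dots,A\}$. Set $t_{a+i}=t_{a+2N-i}=\tau_i$ for $0\le i\le N$, and replace the $j$th pair by $(P'_j(t_j),Q'_j(t_j))$ for $a\le j\le a+2N$. The pairs at the two ends of this range are unchanged, and the pair at position $a+N$ becomes $(\bar P,\bar Q)$. Insert $m-1-n$ further copies of it at that position.

The new chain has $m-1$ admissible pairs and still ends with $P'_n$. By (10), the product of its first $m-1$ costs is at most $\mu^{m-1}\exp(1/m+E(a))$, where
$$E(a)=\sum_{i=1}^N\big[u_{a+i}(i)+v_{a+2N+1-i}(i)\big].$$

**Choosing the location.** Fix $i$. The sums $\sum_{a=1}^Av_{a+2N+1-i}(i)$ and $\sum_{a=1}^Av_{a+i}(i)$ run over index ranges that are shifted by less than $2N$. They therefore differ by at most $4N\cdot D/N=4D$. It follows that
$$\frac1A\sum_{a=1}^AE(a)\ \le\ \frac{D^2}N+\frac{4DN}A\ \le\ \frac{2D^2+16D}{\sqrt m}\ \le\ \frac{3D^2}{\sqrt m},$$
where we used $D\ge5\log200>16$. Choose $a$ with $E(a)$ at most this average.

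The last cost is $f(P'_n,I)\le\kappa\|P'_n\|$. So (6) gives
$$\mu^m\le\mu^{m-1}\exp\!\big(4D^2/\sqrt m\big)\,\kappa\,\|P'_n\|.$$
Since $4D^2=100\log^2R$, the lemma follows. ∎

## IV. Proof of Theorem 2

We begin with a lower bound that holds at every width.

**Lemma S1.** *Suppose that $X=W_{m:1}\in\mathbb R^{2\times3}$ has $X_{11}=1$, $X_{13}=0$ and $X_{22}=s$. Put $z=q_1(2)$. Then $z\|W_1\|^2\ge s^2$, and for all real $\alpha,\beta$,*
$$K[\alpha E_{11}+\beta E_{23}]\ \ge\ \alpha^2m+\beta^2z .$$

*Proof.* The first claim follows from (2). Let $B=\alpha E_{11}+\beta E_{23}$, $\Psi_k=W_{m:k+1}^\top BW_{k-1:1}^\top$ and $y_k=W_{m:k+1}^\top e_1\ne0$. We have $W_{k-1:1}^\top y_{k-1}=X^\top e_1$ and $BX^\top e_1=\alpha e_1$. Therefore $\Psi_ky_{k-1}=\alpha y_k$. Also $\|\Psi_1\|_F^2=\alpha^2\|y_1\|^2+\beta^2z$. By (1),
$$K[B]\ \ge\ \beta^2z+\alpha^2\Big(\|y_1\|^2+\sum_{k=2}^m\frac{\|y_k\|^2}{\|y_{k-1}\|^2}\Big).$$
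The $m$ terms in parentheses have product $\|y_m\|^2=1$, so their sum is at least $m$. ∎

**Lower bound on the sharpness.** Every minimizer of $\mathcal L_\delta$ agrees with $T$, except possibly in entry $(1,2)$ when $\delta=0$. So Lemma S1 applies on all of $\Omega$.

The curvature has the block $M_0=\left(\begin{smallmatrix}1&c\\c&1\end{smallmatrix}\right)$ on the span of $E_{11}$ and $E_{23}$, and is diagonal elsewhere. By Lemma S1, the corresponding block of $K$ dominates $\operatorname{diag}(m,z)$. Hence
$$\Lambda(w)\ \ge\ F(z):=\lambda_{\max}\begin{pmatrix}m&c\sqrt{mz}\\c\sqrt{mz}&z\end{pmatrix}. \tag{11}$$
As the top eigenvalue of a matrix with positive entries, $F$ is strictly increasing on $(0,\infty)$. It satisfies $\max\{m,z\}\le F(z)\le m+z$.

**A competitor.** Let
$$a=\min\big\{s^{2-m},\ (1-s^2)\sqrt{(m-1)/\delta}\big\},$$
where the second term is infinite for $\delta=0$. Note that $a\ge s$. Consider the diagonal network that has unit weights in the first channel and discards the third input. Give its second channel the cumulative gains
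$$g_k=\max\{as^{k-1},s\},\qquad 1\le k\le m .$$
Since $g_m=s$, this network implements $T$. It has $p_k(2)=g_k^2$ and $q_k(2)=s^2/g_k^2\le1$ for $k\ge1$. By (2),
$$K_{11}=m,\qquad K_{13}=1,\qquad K_{21}\le m,\qquad K_{23}=z_0:=s^2/a^2\le1 .$$
The first term of $K_{22}$ is $z_0$, and the others are $s^2g_{k-1}^2/g_k^2\le1$. So $K_{22}\le m$. Finally,
$$\delta K_{12}\ \le\ \delta\Big(1+\frac{a^2}{1-s^2}+(m-1)s^2\Big)\ \le\ 1+(1-s^2)(m-1)+(m-1)s^2\ =\ m.$$
This network therefore has $\Lambda=F(z_0)$.

By (11), every flattest minimum has $z\le z_0$. Lemma S1 then gives $\|W_1\|\ge a$. For $\delta>0$ we have $\sigma=1$, and $\Omega_0\ne\emptyset$ by Theorem 1. This proves part 1.

**Existence when $\delta=0$.** By (2), $p_{k-1}(2)\ge s^2/q_{k-1}(2)$. Applying AM–GM to the terms of $K_{22}$ with $k\ge2$ shows that every global minimum has
$$\Lambda\ \ge\ K_{22}\ \ge\ H(z):=z+(m-1)s^2z^{-1/(m-1)}.$$
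The function $\max\{F,H\}$ diverges at $0$ and at $\infty$, so it has a minimizer $z_*$. Comparison with the competitor gives $F(z_*)\le F(z_0)$, so $z_*\le1$.

Modify the second channel of the competitor so that $q_k(2)=z_*^{(m-k)/(m-1)}$ for $1\le k\le m$, keeping its product equal to $s$. Then $K_{23}=z_*$, $K_{22}=H(z_*)$ and $K_{21}\le m$. This network has $\Lambda=\max\{F(z_*),H(z_*)\}$, so it is flattest.

**The excess gain when $\delta=0$.** Here $\sigma$ may exceed $1$, because one entry is free. Let $w\in\Omega_0$. Testing $M^{1/2}KM^{1/2}$ on the unit vector $M^{1/2}E_{11}$ gives
$$\Lambda\ \ge\ K[E_{11}+cE_{23}]\ \ge\ q_1(1).$$
Thus $\|W_{m:2}\|^2\le q_1(1)+z\le F(z_0)+z_0\le m+2$, and so $\sigma\le\sqrt{m+2}\,\|W_1\|$. We conclude that
$$\Gamma(w)\ \ge\ \frac{\|W_1\|^{1-1/m}}{(m+2)^{1/(2m)}}\ \ge\ \frac{s^{3-m}}{\sqrt2},$$
using $(m-2)(1-1/m)\ge m-3$ and $m+2\le2^m$. ∎

## V. Proof of Theorem 3

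**The dataset.** An output $o\in\mathbb R^2$ gives the classes $+$, $-$ and $0$ the logits $(o_1+o_2)/\sqrt2$, $(o_1-o_2)/\sqrt2$ and $0$. This is the usual model with a reference class, after an orthogonal change of output coordinates. Such a change affects neither the sharpness nor $\Gamma$.

Let $\pi_+,\pi_-,\pi_0$ be the softmax probabilities. The Hessian $S(o)$ of the cross-entropy with respect to $o$ is positive definite and does not depend on the label. Its first column is
$$S_{11}=\tfrac12\pi_0(1-\pi_0),\qquad S_{21}=\tfrac12\pi_0(\pi_+-\pi_-).$$
Thus $S_{11}$ is even in $o_2$, while $S_{21}$ is odd in $o_2$ and positive for $o_2>0$.

Take $T$ from (4), and the four inputs $x=(\xi,\zeta,\xi\zeta)^\top$ with $\xi,\zeta\in\{\pm1\}$. Give $x$ the total weight $\omega_\xi=s/S_{21}(\xi,s)$, and divide this weight among the three labels according to the softmax probabilities at $Tx=(\xi,s\zeta)^\top$. The loss is convex, its gradient vanishes at $T$, and
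$$M=\tfrac12\sum_x\omega_\xi\,xx^\top\otimes S(Tx)\succ0,$$
because the inputs span $\mathbb R^3$. So A1 holds.

As a $2\times3$ matrix, $ME_{11}=\frac12\sum_x\omega_\xi\,\xi\,S(Tx)e_1x^\top$. Summing over $\zeta$ shows that its first row is a positive multiple of $(1,0,0)$. Its second row is $\frac s2\sum_{\xi,\zeta}(\zeta,\xi,1)=(0,0,2s)$. After rescaling the loss, we therefore have
$$ME_{11}=E_{11}+cE_{23},\qquad c>0 .$$
As $s\to0$ the weights $\omega_\xi$ tend to positive finite limits, so the rescaled $M$ stays bounded. Fix $s\le\frac12$ with $s\|M\|\le\frac18$.

**The gain.** Testing on $M^{1/2}E_{11}$ and using Lemma S1, we find that every global minimum has
$$\Lambda\ \ge\ K[E_{11}+cE_{23}]\ \ge\ m+c^2z. \tag{12}$$

Let $m\ge\max\{4,1/s\}$. Take the diagonal competitor of App. IV, now with $g_k^2=\max\{ms^k,s\}$ for $1\le k<m$ and $g_m=s$. Note that $g_{m-1}^2=s$. This network has $K_{11}=m$, $K_{13}=1$, $K_{23}=z_0:=s/m$, and
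$$K_{22}\le sm,\qquad K_{21}\le1+sm,\qquad K_{12}\le1+3sm .$$
So all entries of $K$ other than $K_{11}$ are at most $4sm$. Splitting off the coordinate $E_{11}$,
$$K^{1/2}MK^{1/2}=\begin{pmatrix}m&\gamma^\top\\\gamma&V\end{pmatrix},\qquad \|\gamma\|^2=c^2mz_0,\qquad \|V\|\le4sm\|M\|\le\frac m2 .$$
For any scalar $t$ and vector $y$ we have $2t\,\gamma^\top y\le\frac2m\|\gamma\|^2t^2+\frac m2\|y\|^2$. Hence the competitor has $\Lambda\le m+2c^2z_0$.

By (12), every flattest minimum has $z\le2z_0$. Therefore $\Gamma^2\ge\|W_1\|^2\ge s^2/z\ge sm/2$. Theorem 1 gives $\Gamma^2=O(m)$. ∎

## VI. Proof of Theorem 4

Here $M$ is diagonal. At every global minimum the diagonal entries of $W_{m:1}$ equal $1$, so (2) gives $q_k(i)\ge1/p_k(i)$ for $1\le k<m$. In this appendix we set $p_m(i):=1$, so that the inequality also holds at $k=m$. Then
$$\Lambda\ \ge\ K_{ii}\ \ge\ \sum_{k=1}^m\frac{p_{k-1}(i)}{p_k(i)},\qquad \frac\Lambda{b^2}\ \ge\ K_{i+1,i}\ \ge\ \sum_{k=1}^m\frac{p_{k-1}(i)}{p_k(i+1)}. \tag{13}$$

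**Existence.** Any positive numbers $p_k(i)$, $1\le k<m$, are realized by a diagonal network that implements $I$. For that network, $\Lambda$ equals the largest of the lower bounds given by (13). So it suffices to minimize over the numbers $p_k(i)$. On a sublevel set, the ratios $p_{k-1}(i)/p_k(i)$ are bounded above. Their product over $k$ is one, so they are also bounded away from zero. The minimum is therefore attained.

**A competitor.** Take
$$p_k(i)=b^{\min\{k,\,2i-k\}},\qquad 0\le k<m .$$
For $1\le k<m$ we have $p_{k-1}(i)/p_k(i)\le b$ and $p_{k-1}(i)/p_k(i+1)=1/b$. At $k=m$ the formula would give values at most $1$, because $2i\le4n\le m$. Using $p_m=1$ instead can only decrease the last ratios. So this network has $\Lambda\le mb$.

**The forced gain.** Let $w$ be a global minimum of sharpness at most $C\lambda^*$. Since $m\le7n$, it has $\Lambda\le7Cnb$. Sum the second inequality of (13) over $i$, and keep only some of the terms:
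$$\sum_{a=0}^{n}\ \sum_{k=1}^n\frac{p_{k-1}(a+k-1)}{p_k(a+k)}\ \le\ \frac{2n\Lambda}{b^2}\ \le\ \frac{14Cn^2}b .$$
For some $a$, the inner sum is at most $14Cn/b$. The product of its $n$ terms telescopes to $1/p_n(a+n)$. With $\theta=b/(14C)$, AM–GM gives
$$\|W_{n:1}\|^2\ \ge\ p_n(a+n)\ \ge\ \theta^n .$$
This is the first claim.

**The excess gain.** We must rule out that this gain is explained by a large end-to-end norm $\sigma$. Take $\theta=C^{56}$, that is, $b=14C^{57}$; we do not optimize this value. Then $\theta\ge294C^2$ and $n^2\le\theta^{n-1}$. Consequently,
$$\|W_{m:2}\|^2\ \le\ \sum_iq_1(i)\ \le\ \sum_iK_{ii}\ \le\ 3n\Lambda\ \le\ 294C^2n^2\theta\ \le\ \theta^{2n}.$$
Since $\sigma\le\|W_{m:2}\|\|W_1\|\le\theta^n\,\Gamma\sigma^{1/m}$, we have $\sigma^{1-1/m}\le\theta^n\Gamma$. Also $\sigma\ge1$ and $n/(m-1)\le\frac13$, so $\sigma^{n/m}\le(\theta^n\Gamma)^{1/3}$. It follows that
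$$\theta^{n/2}\ \le\ \|W_{n:1}\|\ \le\ \Gamma\sigma^{n/m}\ \le\ \Gamma^{4/3}\theta^{n/3}.$$
Hence $\Gamma\ge\theta^{n/8}=C^{7n}\ge C^m$. ∎
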